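# A short proof of the fundamental domain projection theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslan, Platt and Sheard introduced a pre-processing map for machine learning problems invariant under a permutation group, and proved that it projects onto a fundamental domain. We give a short, self-contained proof of their theorem. One induction shows that the algorithm finds the only group element which moves the perturbed input into a certain convex cone. Applying this to the perturbation vector itself shows that the image of the projection is the whole cone, and the theorem follows.

## 1 Introduction

Suppose that a function $\alpha\colon\mathbb R^n\to\mathbb R^m$ is to be learned from data, and that it does not change when the input coordinates are permuted by a group $G\le S_n$. One can build this symmetry into any model by first moving each input to a preferred point of its orbit. For $G=S_n$ it is enough to sort the entries.

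For arbitrary $G$, Aslan, Platt and Sheard [1] replace sorting by their *ascending projection* $\pi_\uparrow$. Their main theorem [1, Theorem 2.7] says that $\pi_\uparrow$ is well defined, and that the interior of its image is a fundamental domain for $G$.

### 1.1 Previous work

The proof in [1, Appendix C] starts from the coset representatives for $G$ in $S_n$ constructed by Dixon and Majeed [2]. It adjusts them until the corresponding chambers of the Coxeter complex are connected by galleries, and then matches these chambers with the outputs of the algorithm by counting. The inequalities which we use below appear in that counting step, for vectors whose entries are a permutation of $1,\dots,n$.

In optimisation these are known as the *Schreier–Sims inequalities*. Puget [5] showed that they remove all the symmetry from problems whose variables take distinct values. Liberti and Ostrowski [4] and Salvagnin [6] used them for general mathematical programs.

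The closest work to ours is that of Verschae, Villagra and von Niederhäusern [8]. They show that the cone cut out by these inequalities is a closed fundamental domain, as an instance of their recursive construction of *generalised Dirichlet domains*. Hojny, Pfetsch and Verschae [3, proof of Theorem 3.1] observe that a greedy procedure moves any point into this cone. Their procedure is that of [1] without the rule for breaking ties.

Stabiliser chains, and the technique of locating a permutation by descending through their cosets, go back to Sims [7].

### 1.2 Our contribution

We prove the full theorem from one lemma, whose proof is a short induction. The lemma identifies the group elements which satisfy the first $i$ rounds of inequalities with the coset reached after $i$ steps of the algorithm. Its last case contains both Puget's uniqueness statement and the observation from [3].

The cone, and the fact that it is a fundamental domain, belong to the work above. What we add is the direct argument, including a treatment of ties which shows that the image of $\pi_\uparrow$ is *exactly* this cone for every perturbation vector.

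Section 2 defines the projection, states the theorem and compares the proofs. Section 3 gives examples and a consequence. The complete proof is in Appendix A, and Appendix B covers the variants of $\pi_\uparrow$ considered in [1]. No result from the literature is used in either.

## 2 Mathematical approach

Fix $G\le S_n$, acting on $\mathbb R^n$ by $(g\cdot x)_p=x_{g^{-1}(p)}$. Thus $g$ carries the entry in position $p$ to position $g(p)$. We call a point *generic* if its entries are pairwise distinct. Generic points are dense in $\mathbb R^n$.

### 2.1 Fundamental domains

We use the same notion as [1].

**Definition 2.1.** A *fundamental domain* for $G$ is a set $\mathcal F\subset\mathbb R^n$ such that

1. $\mathcal F$ is a connected open set;
2. the closure $\overline{\mathcal F}$ meets every orbit;
3. for each $y\in\mathcal F$, the only point of $G\cdot y$ in $\overline{\mathcal F}$ is $y$.

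### 2.2 Combinatorial projections

The construction in [1] depends on two choices, a base and a perturbation vector.

#### 2.2.1 Choosing a base

**Definition 2.2.** A *base* is a sequence $B=(b_1,\dots,b_k)$ of distinct positions such that only the identity of $G$ fixes all of them. We write $G_i$ for the subgroup fixing each of $b_1,\dots,b_i$, so that $G_0=G$ and $G_k=\{1\}$. We write $\Delta_i$ for the $G_{i-1}$-orbit of $b_i$.

#### 2.2.2 Breaking ties

A *perturbation vector* is a point $\varepsilon\in\mathbb R^n$ with $0<|\varepsilon_p-\varepsilon_q|<1$ whenever $p\ne q$, such as $\frac1{2n}(1,\dots,n)$. For $x\in\mathbb R^n$, let $d(x)$ be the smallest positive difference between two entries of $x$, or $1$ if there is none. Put $x'=x+d(x)\varepsilon$.

If $x_p>x_q$, then $x'_p-x'_q\ge d(x)(1+\varepsilon_p-\varepsilon_q)>0$. If $x_p=x_q$ with $p\neq q$, then $x'_p-x'_q=d(x)(\varepsilon_p-\varepsilon_q)\ne0$. Hence

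$$x'\text{ is generic,}\qquad\text{and}\qquad x'_p\le x'_q\ \Longrightarrow\ x_p\le x_q. \tag{1}$$

#### 2.2.3 The ascending projection

The algorithm takes a generic point $u$ and starts from $h_0=1$. For $i=1,\dots,k$ it does the following.

- Among the entries of $h_{i-1}\cdot u$ with positions in $\Delta_i$, find the smallest, and call its position $j_i$.
- Choose any $g_i\in G_{i-1}$ with $g_i(j_i)=b_i$, and put $h_i=g_ih_{i-1}$.

Such a $g_i$ exists because $j_i\in\Delta_i$. Given $x\in\mathbb R^n$, run the algorithm on $u=x'$ and set

$$\phi_\uparrow(x)=h_k=g_k\cdots g_1,\qquad \pi_\uparrow(x)=\phi_\uparrow(x)\cdot x.$$

In [1] the entries of $x'$ are first replaced by their ranks. This changes nothing, since the algorithm only compares entries.

Define the closed convex cone

$$P=\{y\in\mathbb R^n\mid y_{b_i}\le y_j\text{ for all }1\le i\le k\text{ and }j\in\Delta_i\setminus\{b_i\}\}. \tag{2}$$

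**Theorem 2.3.** *Fix a base $B$ and a perturbation vector $\varepsilon$, and let $\mathcal F$ be the interior of the image of $\pi_\uparrow$.*

*(a) The maps $\phi_\uparrow$ and $\pi_\uparrow$ do not depend on the choices of the $g_i$.*

*(b) The image of $\pi_\uparrow$ is $P$.*

*(c) The set $\mathcal F$ is a fundamental domain for $G$. Moreover $\overline{\mathcal F}=P$, and if $y\in\mathcal F$ and $g\in G$ satisfy $g\cdot y\in P$, then $g=1$.*

Part (a) and the first sentence of (c) make up [1, Theorem 2.7]. We prove all three parts in Appendix A.

**Remark 2.4.** Two details above follow the intended meaning of the first arXiv version of [1] rather than its literal wording. Both are necessary.

First, the bound $|\varepsilon_p-\varepsilon_q|<1$ is implicit there, in the assertion that (1) holds. Indeed, if $\varepsilon_p-\varepsilon_q\ge1$, then (1) fails for the $q$th standard basis vector. Without the bound the theorem is false: for $G=S_2$, $B=(1)$ and $\varepsilon=(0,2)$, the map $\pi_\uparrow$ would be the identity.

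Second, the condition on $g_i$ is printed there as $g_i^{-1}(j_i)=b_i$, whereas the worked examples move the smallest entry to position $b_i$, as we do. For $G=\mathbb Z_3$ and $B=(1)$, the printed rule would fix $(1,2,3)$ and send $(3,1,2)$ to $(2,3,1)$. This would put two points of one orbit in the interior of the image.

### 2.3 Comparing approaches to the proof

Most of the effort in [1] goes into connectedness. Here connectedness comes from convexity. We therefore need no coset transversal, galleries or counting, and we do not have to re-index the coordinates and conjugate back.

A shorter proof than that of [1] can be assembled from the optimisation literature. It has four stages:

1. Prove that generalised Dirichlet domains are fundamental domains [8].
2. Recognise $P$ as one of them [8].
3. Show that the greedy procedure ends in $P$ [3].
4. Relate the interior of $P$ to the image of $\pi_\uparrow$, which depends on how ties are broken.

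Our proof replaces the first three stages by Lemma A.1, which is about as long as the third stage alone, and a few lines checking Definition 2.1. It uses neither Dirichlet domains nor lexicographic orders. The fourth stage is the same lemma applied to $\varepsilon$.

## 3 Examples and consequences

By Theorem 2.3, the fundamental domain can be read off from the orbits $\Delta_i$.

**Example 3.1.** Let $S_r\times S_c$ permute the rows and columns of $r\times c$ matrices. Take as a base the positions down the first column, followed by the remaining positions along the first row. The image of $\pi_\uparrow$ consists of the matrices whose top left entry is minimal and whose first row and first column are non-decreasing.

The theorem also determines where the projection is invariant, an issue raised in [1, Remark 2.3].

**Corollary 3.2.** *For every $x$ we have $\pi_\uparrow(G\cdot x)=(G\cdot x)\cap P$. If $\pi_\uparrow(x)\in\mathcal F$, then $\phi_\uparrow(g\cdot x)=\phi_\uparrow(x)g^{-1}$ and $\pi_\uparrow(g\cdot x)=\pi_\uparrow(x)$ for all $g\in G$.*

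*Proof.* The first claim follows from (b), because $\pi_\uparrow$ maps each orbit into itself. For the second, the element $\phi_\uparrow(g\cdot x)\,g\,\phi_\uparrow(x)^{-1}$ sends $\pi_\uparrow(x)\in\mathcal F$ to $\pi_\uparrow(g\cdot x)\in P$, so it is the identity by (c). ∎

**Example 3.3.** For $G=\mathbb Z_3$ and $B=(1)$, the cone is $P=\{y\mid y_1\le y_2,\ y_1\le y_3\}$. It contains both $(0,0,1)$ and $(0,1,0)$, so no choice of $\varepsilon$ makes $\pi_\uparrow$ constant on their common orbit. Note also that the generic points of $P$ form a disconnected set. A proof of the theorem therefore cannot ignore inputs with ties.

## 4 Conclusion

The ascending projection applies to $x$ the unique element of $G$ which moves $x'$ into the Schreier–Sims cone. The theorem of Aslan, Platt and Sheard follows from this description and the convexity of the cone. The resulting fundamental domain depends on the base, but not on the perturbation vector.

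## Appendix A. Proof of Theorem 2.3

In Section A.1 we characterise the output of the algorithm in terms of $P$. In Section A.2 we apply this characterisation to $x'$ for part (a), to $\varepsilon$ for part (b), and to a generic point of $\mathcal F$ for part (c).

### A.1 Cosets and inequalities

**Lemma A.1.** *If $u$ is generic, then exactly one $g\in G$ satisfies $g\cdot u\in P$, and every run of the algorithm on $u$ ends with $h_k=g$.*

*Proof.* Fix a run. Let $P_i$ be the set cut out by the inequalities in (2) belonging to $b_1,\dots,b_i$, so that $P_0=\mathbb R^n$ and $P_k=P$. We show by induction on $i$ that, for $g\in G$,

$$g\cdot u\in P_i\iff g\in G_ih_i. \tag{3}$$

The case $i=0$ is trivial, and the case $i=k$ is the lemma.

Let $i\ge1$. Since $P_i\subset P_{i-1}$ and $G_ih_i\subset G_{i-1}h_{i-1}$, the inductive hypothesis shows that both sides of (3) are false unless $g=sh_{i-1}$ with $s\in G_{i-1}$. For such $g$ it gives $g\cdot u\in P_{i-1}$. As $s$ permutes $\Delta_i$, the unique smallest entry of $g\cdot u$ among the positions in $\Delta_i$ is at $s(j_i)$. Therefore

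$$g\cdot u\in P_i\iff s(j_i)=b_i\iff sg_i^{-1}\in G_i\iff g\in G_ih_i.\qquad∎$$

### A.2 Deducing the theorem

*Proof of Theorem 2.3.* **(a)** By Lemma A.1, $\phi_\uparrow(x)$ is the unique $g\in G$ with $g\cdot x'\in P$. This description involves no choices.

**(b)** Each inequality in (2) compares two entries. So by (1), $\phi_\uparrow(x)\cdot x'\in P$ implies $\phi_\uparrow(x)\cdot x\in P$.

Conversely, $\varepsilon$ is generic, so Lemma A.1 gives $a\in G$ with $z:=a\cdot\varepsilon\in P$. Given $y\in P$, put $x=a^{-1}\cdot y$. Since $P$ is a convex cone,

$$a\cdot x'=y+d(x)z\in P.$$

Hence $\phi_\uparrow(x)=a$, and so $\pi_\uparrow(x)=y$.

**(c)** By (b), $\mathcal F$ is the interior of $P$. It is therefore open and convex, and so connected.

The point $z\in P$ is generic, so it satisfies all the inequalities (2) strictly. The same then holds for $y+tz$ whenever $y\in P$ and $t>0$, so $y+tz\in\mathcal F$. Letting $t\to0$ gives $\overline{\mathcal F}=P$. In particular, every orbit $G\cdot x$ meets $\overline{\mathcal F}$, at $\pi_\uparrow(x)$.

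Finally, suppose that $y\in\mathcal F$ and $g\cdot y\in\overline{\mathcal F}$. Then $g\cdot\mathcal F$ is a neighbourhood of $g\cdot y$, so it meets $\mathcal F$. The open set $\mathcal F\cap g^{-1}\cdot\mathcal F$ is thus non-empty, and contains a generic point $u$. Both $u$ and $g\cdot u$ lie in $P$, so $g=1$ by Lemma A.1. This gives condition 3 of Definition 2.1. ∎

## Appendix B. Variants of the projection

This appendix is not needed for Theorem 2.3. It treats the variants defined in [1, Appendix A].

The *descending* projection selects the largest entry at each step. The proof above applies to it after reversing the inequalities in (2) and replacing "smallest" by "largest". The same change applies to the next result, which covers the *averaging* projections.

**Proposition B.1.** *Let $\mu\colon\mathbb R^n\to\mathbb R^n$ be a $G$-equivariant linear map whose image contains a generic point. Then the interior of the image of $\pi_\mu(x)=\phi_\uparrow(\mu(x))\cdot x$ is $\mu^{-1}(\mathcal F)$, and this is a fundamental domain for $G$.*

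*Proof.* Put $V=\mu^{-1}(\mathcal F)$, which is open and convex, and $Q=\mu^{-1}(P)$, which is closed. Since $\mu(\pi_\mu(x))=\pi_\uparrow(\mu(x))$, the image of $\pi_\mu$ lies in $Q$. It contains $V$, because $\phi_\uparrow=1$ on $\mathcal F$ by Theorem 2.3(c).

By equivariance and Lemma A.1, there is a $w$ such that $\mu(w)$ is a generic point of $P$. Then $y+tw\in V$ for all $y\in Q$ and $t>0$, so $\overline V=Q$. If $y$ is interior to $Q$, then $y-tw\in Q$ for small $t>0$, and so $y=(y-tw)+tw\in V$. Thus $V$ is the interior of $Q$, and hence of the image of $\pi_\mu$.

Every orbit $G\cdot x$ meets $Q$, at $\pi_\mu(x)$. If $y\in V$ and $g\cdot y\in Q$, then Theorem 2.3(c) applied to $\mu(y)$ gives $g=1$. ∎

In [1], the map $\mu$ replaces each entry of an $r\times c$ matrix by its row mean plus its column mean. This is linear and commutes with row and column permutations. On the generic matrix $x_{lm}=cl+m$ it adds the same constant to every entry, so its image contains a generic point and Proposition B.1 applies.
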